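# Multiresolution Generalized Regression Neural Networks With Exact Tracking Exponents in Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rutkowski (2004) gave sufficient conditions under which a generalized regression neural network (GRNN) follows a time-varying regression function at a given point. For the plant $n^t\phi(x)$ they admit $t<1/3$ for convergence in probability and $t<1/6$ for convergence with probability one. We study how far any algorithm can go. We assume independent observations, bounded noise variance, and a fixed input density bounded away from zero and infinity on a cube in $R^p$. The results are the following. 1) A recursive multiresolution GRNN, with no parameters depending on the plant, converges uniformly on the cube with probability one under a single condition: for all $w\le n$, the change of the regression function over the last $w$ steps lies within $o(\log^{-7}n)$ of a dyadic piecewise polynomial with fewer than $w$ pieces. No algorithm achieves this with tolerance $O(1/\log n)$. 2) Consider any class given by power bounds on Hölder norms, up to the order of the network, of the regression functions and their first differences. The network converges on the class whenever some algorithm does, and a data-driven version has the optimal speed up to a logarithmic factor. 3) For plants $\alpha_n\phi(x)$ with $s$-Hölder $\phi$, $\alpha_n=O(n^t)$, and increments $O(n^{t-1})$, the exact range is $t<\min(1,s/p)$ in both modes of convergence. 4) We also find the exact ranges for additive, "scale change," and "movable argument" nonstationarities and, for $s\ge p+1$, for the combination of all four types.**

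***Index Terms*—Generalized regression neural networks (GRNN), lower bounds, multiresolution kernel, strong uniform convergence, time-varying environment.**

## I. Introduction

The GRNN of Specht [21] realizes the regression estimate of Nadaraya [16] and Watson [24] as a neural network. Rutkowski [20] extended it to independent pairs $(X_n,Y_n)$ in $R^p\times R$ whose regression functions

$$\phi_n(x)=E[Y_n\mid X_n=x] \tag{1}$$

depend on time. His network divides the output of the recursion

$$\hat R_n(x)=\hat R_{n-1}(x)+a_n\big[Y_nK_n(x,X_n)-\hat R_{n-1}(x)\big] \tag{2}$$

by an estimate of the input density $f$. His main theorem [20, Theorem 4] gives pointwise convergence under three conditions: the numerator converges, the density estimate converges, and the density error multiplied by $\phi_n(x)$ tends to zero. To verify them he requires smoothness of $f$ and $f\phi_n$, and gains and bandwidths matched to the plant. He does not ask whether the resulting limits on the drift are necessary.

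The later work closest to this problem falls into three groups.

a) Further recursive networks were proposed, e.g., in [7], [10], again with sufficient conditions for convergence.

b) Window and weighting methods smooth in time as well as in space. Vogt [23] treats locally stationary regression, Mazzetto and Upfal [15] find minimax rates for drifting densities, and Huang and Wang [11] select the window from the data. Brock and Nagler [5] analyze the joint choice of horizon and resolution.

c) Online kernel methods have dynamic regret bounds [18], [19]. These control a cumulative loss, and not the error at a given time and point.

The estimates in a) and b) use one memory length for all spatial scales. This is costly for a plant such as $\alpha_n\phi(x)$, whose coarse shape changes quickly while its fine details change slowly. We use a recursion in which details of width $h$ are remembered for about $h^{-p}$ steps, for all $h$ at once. Under assumptions (A1) and (A2) of Section III, we obtain the following.

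1) One criterion (Theorem 3) takes the place of the three conditions of [20]. It gives uniform convergence with probability one, without tuning and without smoothness or estimation of $f$. It is imposed on a cube, whereas the drift condition of [20] is imposed at a point.
2) The criterion needs a logarithmic margin (Theorem 4), and on Hölder classes with power bounds it is necessary as well as sufficient (Theorem 5).
3) On the same classes, a data-driven network has the optimal speed up to a logarithmic factor (Theorem 6).
4) We find the exact exponents for the four nonstationarities of [20] and, for smooth $\phi$, for their combination (Theorems 7 and 8).

Table I compares the ranges. Here $\phi$ is $s$-Hölder, and the unknown sequence is $O(n^t)$ with increments $O(n^{t-1})$. Inside the range of the last column our network converges uniformly with probability one. Outside it, no algorithm converges on the whole class, even pointwise in probability.

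**TABLE I. Admissible growth exponents**

| $\phi_n(x)$ | [20], in probability | [20], with pr. 1 | Exact range, any $s>0$ |
|---|---|---|---|
| $\alpha_n\phi(x)$ | at most $t<1/3$ | at most $t<1/6$ | $t<\min(1,s/p)$ |
| $\phi(x)+\beta_n$ | at most $t<1/3$ | at most $t<1/6$ | $t<1$ |
| $\phi(\omega_nx)$ | $t<\frac{s-p}{sp+s-p}$, $s>p$ | at most $t<1/4$ | $t<1/(p+1)$ |
| $\phi(x-\lambda_n)$ | $t<1$, $s>p$ | at most $t<1/4$ | $t<1$ |

The entries $1/4$ follow by Hölder's inequality from the requirements $\sum a_n^2<\infty$ and $\sum a_n^{-1}n^{2t-2}<\infty$, which are implied by [20, Table VIII]. The first row cannot be obtained, by any method, from separate bounds on spatial smoothness and on the size of the drift. Such bounds permit only $t<s/(s+p)$ (Example 1).

Section II introduces the kernel, and Section III analyzes the underlying recursion. The network is presented in Section IV. Sections V and VI concern its convergence and speed, and Sections VII and VIII treat particular nonstationarities. Section IX discusses limitations. All proofs are in the Appendix.

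## II. Multiresolution Kernel for the GRNN Construction

We work on $I=[0,1]^p$. Any other cube is handled by rescaling. The symbol $\|g\|$ denotes the supremum norm on $I$, and $\|g\|_1$, $\|g\|_2$ are the Lebesgue norms on $I$.

For $s=m+\beta$ with integer $m\ge0$ and $0<\beta\le1$, the norm $\|g\|_{C^s}$ is the largest of the suprema of the derivatives of order at most $m$ and the $\beta$-Hölder constants of those of order $m$. We put $\|g\|_{C^0}=\|g\|$.

### A. Piecewise Polynomials

Fix an integer $r\ge1$, the *order* of the network. The choice $r=p$ suffices for Table I. At level $j\ge0$, partition $I$ into $2^{jp}$ dyadic cubes. Let $V_j$ consist of the functions that, on each of these cubes, are polynomials of degree less than $r$ in every variable. Put $V_{-1}=\{0\}$ and

$$E_j(g)=\inf_{v\in V_j}\|g-v\|.$$

Taylor's formula gives

$$E_{j-1}(g)\le C2^{-js}\|g\|_{C^s},\qquad j\ge0,\quad 0\le s\le r. \tag{3}$$

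### B. The Kernel

For a dyadic cube $Q$, let $b_{Q,1},\dots,b_{Q,r^p}$ be the products of Legendre polynomials on $Q$, normalized to have mean square one on $Q$ and extended by zero. Define

$$K_j(x,u)=\sum_{Q\text{ of level }j}\ \sum_i b_{Q,i}(x)b_{Q,i}(u),\qquad K=\sum_{j=0}^JK_j. \tag{4}$$

We call $J$ the *depth*. For $r=1$, $K(x,u)$ counts the cubes containing both points, so it is a dyadic analog of $\log(1/|x-u|)$.

The square of the normalized Legendre polynomial of degree $i$ is at most $2i+1$. Hence $|K_j|\le\kappa:=r^{2p}$. The orthogonal projection $\Pi_j$ of $L_2(I)$ onto $V_j$ has kernel $2^{jp}K_j$. With $\Pi_{-1}=0$ and $D_j=\Pi_j-\Pi_{j-1}$, it follows that

$$\|\Pi_jg\|\le\kappa\|g\|,\qquad \|g-\Pi_jg\|\le2\kappa E_j(g),\qquad \|D_jg\|\le2\kappa E_{j-1}(g). \tag{5}$$

By the Cauchy–Schwarz inequality, for $g\in V_J$ and $Q$ of level $J$,

$$\sup_Qg^2\le\kappa2^{Jp}\int_Qg^2. \tag{6}$$

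## III. Preliminaries to the Multiresolution GRNN

We make two assumptions throughout.

**(A1)** The pairs $(X_n,Y_n)$ are independent. The inputs have a common law, whose restriction to $I$ has a density $f$ with $0<f_-\le f\le f_+<\infty$.

**(A2)** Each $\phi_n$ is bounded on $I$, and $\operatorname{var}[Y_n\mid X_n=x]\le\sigma^2$ for $x\in I$.

The constants $f_-$, $f_+$, $\sigma$ are unknown. A density that is continuous and positive at a point satisfies the bounds in (A1) on a small cube around that point.

A *tree* of depth $J$ and gain $\gamma>0$ is the recursion

$$g_n(x)=g_{n-1}(x)+\gamma\,[Y_n-g_{n-1}(X_n)]\,K(x,X_n),\qquad g_0=0, \tag{7}$$

with no update if $X_n\notin I$. It stores one weight for each $b_{Q,i}$ and changes $(J+1)r^p$ weights per step. Unlike (2), it is driven by the prediction error, so a large signal does not by itself produce a large variance.

Recursions of this form go back to the potential function method [1] and are now studied as kernel stochastic gradient descent [6], [26]. Sums over levels as in (4) are familiar from multilevel preconditioning [4]. For $r=1$ the architecture is the chaining tree of [9], [14], where it competes with a fixed function. Our contribution at this point is the following pointwise bound under drift.

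*Theorem 1:* Let $8\kappa(J+1)\gamma\le1$. Put $w_j=\lceil2^{jp}/\gamma\rceil$ and $q=1-\gamma f_-2^{-Jp}$. Suppose that

$$E_J(\phi_i)\le\varepsilon,\qquad E_{j-1}(\phi_i-\phi_{i'})\le\varepsilon$$

whenever $0\le j\le J$, $1\le i'\le i\le n$, and $i-i'\le w_j$. Then

$$\sup_{x\in I}E[g_n(x)-\phi_n(x)]^2\le C\Big[\gamma(J+1)\sigma^2+(J+1)^4\varepsilon^2+2^{Jp}q^n\|\phi_1\|^2\Big], \tag{8}$$

where $C$ depends only on $p,r,f_-,f_+$.

## IV. Problem Description and Presentation of the Network

An *algorithm* is any sequence of measurable estimates, the $n$th of which uses the first $n$ observations. It *tracks* the sequence $(\phi_n)$ if its error tends to zero uniformly on $I$ with probability one.

Negative results refer to the *Gaussian model*, in which the inputs are uniform on $I$ and the noise is standard normal and independent of the inputs. A class of sequences is *untrackable at $x$* if, in this model, every algorithm fails to converge in probability at $x$ for some member of the class.

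The network operates in stages $k=1,2,\dots$. Stage $k$ has an integer parameter $N\ge1$ and consists of $k$ trees with

$$\gamma=\frac1{8\kappa kN},\qquad J=\max\Big\{j\ge0:\ 2^{jp}\le\frac{2^k}{k^4N}\Big\}, \tag{9}$$

where $J=0$ if the set is empty.

1) The trees start from zero. The observations with $2^{k-1}\le n<2^{k+1}$ are dealt to them cyclically.
2) For $2^k\le n<2^{k+1}$, the output $\hat\phi_n(x)$ is the lower median of their current values at $x$.

The *basic network* uses $N=k$ in stage $k$. At most two stages learn at any time, so an observation changes $O(\log n)$ weights. The median is the classical device for turning a second moment bound into an exponential one [17]. See [2] for its use in stationary regression.

## V. Convergence of the Network in Time-Varying Environment

Put $\phi_0=0$ and define

$$\Omega_n(M)=\sup\big\{E_{j-1}(\phi_n-\phi_{n-w}):\ j\ge0,\ 1\le w\le\min(n,M2^{jp})\big\},\qquad \Omega_n=\Omega_n(1). \tag{10}$$

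Thus $\Omega_n$ is small when, for every $w$, the change over the last $w$ steps is close to a piecewise polynomial with fewer than $w$ pieces. This coupling of time and space scales is that of hyperbolic cross approximation [8]. Tensor-product wavelets were used for off-line estimation of time-dependent functions in [3].

*Theorem 2:* Let $\|\phi_n\|$ grow at most polynomially. There is $k_0$ such that, for all $k\ge k_0$ and $N\le2^k/k^4$, with probability at least $1-2^{-k}$,

$$\max_{2^k\le n<2^{k+1}}\|\hat\phi_n-\phi_n\|\le C\Big[\frac{1+\sigma}{\sqrt N}+k^2\max_{2^{k-1}\le i<2^{k+1}}\Omega_i(8\kappa k^4N)\Big]. \tag{11}$$

The constant $C$ depends only on $p,r,f_-,f_+$.

*Theorem 3 (Uniform Convergence With pr. 1):* If

$$\Omega_n\log^7n\to0, \tag{12}$$

then the basic network satisfies

$$\sup_{x\in I}|\hat\phi_n(x)-\phi_n(x)|\to0\quad\text{with pr. 1.}$$

For $r\ge p$, condition (12) holds in particular if all $\phi_n$ belong to $C^p$ and $\|\phi_n-\phi_{n-1}\|_{C^p}=o(\log^{-7}n)$.

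Some logarithmic margin is unavoidable.

*Theorem 4:* In the Gaussian model, for every algorithm and every $x\in I$, there is a sequence with $\Omega_n=O(1/\log n)$ for which, with probability one, the error at $x$ is at least $1/2$ infinitely often.

For power bounds the criterion is exact. Let $\mathcal A$ and $\mathcal B$ be finite subsets of $[0,r]\times[0,\infty)$, not both empty. The *Hölder class* $\mathcal H$ consists of the sequences that satisfy, for some $C$ and all $n\ge1$,

$$\|\phi_n\|_{C^s}\le Cn^a\ \text{ for }(s,a)\in\mathcal A,\qquad \|\phi_n-\phi_{n-1}\|_{C^s}\le Cn^{b-1}\ \text{ for }(s,b)\in\mathcal B. \tag{13}$$

For $0\le\nu\le1$, with $\min\emptyset=\infty$, define

$$\Theta(\nu)=\max_{0\le\theta\le1}\min\Big\{\min_{\mathcal A}\Big[a-\frac sp(\theta-\nu)_+\Big],\ \min_{\mathcal B}\Big[b-1+\theta-\frac sp(\theta-\nu)_+\Big]\Big\}. \tag{14}$$

*Theorem 5:* If $\Theta(0)<0$, every member of $\mathcal H$ satisfies (12) and is tracked by the basic network. If $\Theta(0)\ge0$, then $\mathcal H$ is untrackable at every $x\in I$.

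*Example 1:* Suppose that we know only $\|\phi_n\|_{C^s}=O(n^t)$ and $\|\phi_n-\phi_{n-1}\|=O(n^{t-1})$, and take $r\ge s>0$. Then

$$\Theta(0)=\max_\theta\min(t-s\theta/p,\ t-1+\theta)=t-\frac s{s+p}.$$

The exact range is $t<s/(s+p)$. Under hypotheses of this type the Parzen network of [20] reaches $t<1/3-p/(3s)$.

*Remark 1:* With tuned gains, [20] also covers drift that decays more slowly than (12) permits. Theorem 1 does the same. Let $\|\phi_n\|_{C^s}$ be bounded for some $s\in(0,r]$, and let $\|\phi_n-\phi_{n-1}\|\le\delta_n\downarrow0$. Use one tree per stage, with $\gamma=2^{-J}/(8\kappa)$. Then (8) applies with $\varepsilon=C(2^{-Js}+2^{J(p+1)}\delta_{2^{k-1}})$. It gives mean square convergence if $J=J_k\to\infty$ slowly enough.

## VI. Speed of Convergence

The basic network averages little, so (11) guarantees only a slow decrease of its error. To improve the speed, we select $N$ by Lepski's method [13]. In stage $k$, run the networks $\hat\phi_n^N$ for all powers of two $1\le N\le\max(1,2^k/k^4)$. At time $n$, output the one with the largest $N$ such that

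$$\|\hat\phi_n^N-\hat\phi_n^{N'}\|\le2k/\sqrt{N'}\quad\text{for all smaller }N'\text{ in the grid}. \tag{15}$$

This *adaptive network* uses no knowledge of $\mathcal A$, $\mathcal B$, $f$, or $\sigma$.

The function $\Theta$ is continuous and nondecreasing, and $\Theta(1)\ge0$. Hence, if $\Theta(0)<0$, there is a unique $\nu^*\in(0,1)$ with $\Theta(\nu^*)=-\nu^*/2$.

*Theorem 6:* Let $\Theta(0)<0$. For every member of $\mathcal H$, the adaptive network satisfies

$$\|\hat\phi_n-\phi_n\|=O\big(n^{-\nu^*/2}\log^{4+4r/p}n\big)\quad\text{with pr. 1.} \tag{16}$$

In the Gaussian model, for any $x\in I$, no algorithm has error $o(n^{-\nu^*/2})$ in probability at $x$ for all members of $\mathcal H$.

## VII. Multiplicative Nonstationarity

We say that a sequence of numbers or vectors $z_n$ has *exponent* $t\ge0$ if

$$|z_n|=O(n^t),\qquad |z_n-z_{n-1}|=O(n^{t-1}).$$

*Theorem 7:* Let $r\ge p$, $s>0$, and $s'=\min(s,p)$. Consider the class of sequences $\phi_n=\alpha_n\phi$, where $\phi\in C^s(I)$ and $\alpha_n$ has exponent $t$.

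i) If $t<s'/p$, the basic network tracks every member. Both assertions of Theorem 6 hold for this class, with

$$\frac{\nu^*}2=\frac{s'-tp}{2s'+p}.$$

ii) If $t\ge s'/p$, the class is untrackable at every $x\in I$.

For $s\ge p$ the range is $t<1$, and the speed is $n^{-(1-t)/3}$ up to logarithms. Neither exponent depends on the dimension.

## VIII. Additive, "Scale Change," and "Movable Argument" Nonstationarities

The closing discussion of [20] proposes the combined model

$$\phi_n(x)=\alpha_n\phi(\omega_nx-\lambda_n)+\beta_n. \tag{17}$$

Here $\lambda_n\in R^p$, the other sequences are scalar, and $\phi$ has a finite $C^s$ norm on $R^p$.

*Theorem 8:* Let $r\ge p$. Consider the class (17) in which $\alpha_n,\omega_n,\lambda_n,\beta_n$ have exponents $a,b,c,d$, respectively. Assume either that $s\ge p+1$, or that $s>0$, $a=0$, and $\alpha_n\equiv1$. If

$$a+pb+\max(b,c)<1\quad\text{and}\quad d<1, \tag{18}$$

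the basic network tracks every member. Otherwise the class is untrackable at every $x\in I\setminus\{0\}$.

For every $s>0$, the same dichotomy holds for the classes $\phi(x)+\beta_n$, $\phi(\omega_nx)$, and $\phi(x-\lambda_n)$, with (18) replaced by $d<1$, $b<1/(p+1)$, and $c<1$, respectively.

## IX. Summary and Discussion

On the classes of Theorems 5, 7, and 8, pointwise convergence in probability and uniform convergence with probability one have the same threshold, and the basic network reaches it. The limits $1/3$ and $1/6$ in [20], and the gap between them, are therefore not inherent in the problem.

The results have several limitations.

- Theorems 3 and 4 leave a gap between the logarithmic powers $7$ and $1$.
- The parameters (9) were chosen to simplify asymptotic proofs, and we report no simulations.
- As in the main theorem of [20], the input law is fixed and the observations are independent.
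- Our classes restrict only first differences in time. The lower bounds do not exclude faster growth when higher differences are also controlled.

## Appendix

Up to the end of the proof of Theorem 2, $C$ depends only on $p,r,f_-,f_+$. Afterwards it may also depend on $\sigma$, the class, the sequence, and the point considered, but never on $n$ or $k$.

*Operators.* Work on $V=V_J$ under the assumptions of Theorem 1. The integral operator with kernel $K$ is

$$\mathcal K=\sum_{j=0}^J2^{-jp}\Pi_j=\sum_{j=0}^J\mu_jD_j,\qquad \mu_j=\sum_{i=j}^J2^{-ip}\ge2^{-jp}.$$

Its inverse on $V$ is

$$L=\sum_{j=0}^J\mu_j^{-1}D_j=\mu_J^{-1}\,\mathrm{Id}-\sum_{j<J}(\mu_{j+1}^{-1}-\mu_j^{-1})\Pi_j. \tag{19}$$

Let $Hg=\Pi_J(fg)$. On $V$ this operator is symmetric, with spectrum in $[f_-,f_+]$. It commutes with multiplication by the indicator $1_Q$ of any dyadic cube of level at most $J$.

The operator $T=\mathcal KH$ is self-adjoint for the inner product $\langle g,h\rangle_f=\int_Ighf$, and

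$$\langle Tg,g\rangle_f=\langle\mathcal KHg,Hg\rangle\ge2^{-Jp}f_-\|g\|_f^2 .$$

Let $z_i$ be an $f$-orthonormal eigenbasis of $T$, with eigenvalues $t_i$. Since $\langle K(x,\cdot),z_i\rangle_f=t_iz_i(x)$, we have $K(x,u)=\sum_it_iz_i(x)z_i(u)$. In particular $\sum_it_i=\int_IK(u,u)f(u)\,du\le\kappa(J+1)$. Therefore

$$7/8\le1-\gamma t_i\le q .$$

Put $S=\mathrm{Id}-\gamma T$. For fixed $x\in I$, define

$$v_m(u)=\sum_i(1-\gamma t_i)^mt_iz_i(x)z_i(u)=(S^mK(\cdot,x))(u)=(S^mK(\cdot,u))(x).$$

*Lemma 1:* For every $x\in I$,

$$\gamma\sum_{m\ge0}q^{-m}\|v_m\|_f^2\le\kappa(J+1),\qquad \gamma\sum_{m\ge0}\|v_m\|_1\le C(J+1). \tag{20}$$

*Proof:* The first sum is at most

$$\gamma\sum_it_i^2z_i(x)^2\sum_m(1-\gamma t_i)^m=K(x,x)\le\kappa(J+1).$$

For the second, note that $\|K_j(\cdot,x)\|_2^2=2^{-jp}K_j(x,x)\le\kappa2^{-jp}$. Hence $\|v_0\|_2\le C$ and $\|v_m\|_1\le\|v_m\|_2\le Cq^m$. We shall also prove

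$$\|v_m\|_1\le C/(1+\gamma m). \tag{21}$$

These two bounds suffice. Indeed, put $W=2^{Jp}/f_-\ge1$. By (21), the terms with $\gamma m\le W^2$ contribute at most $C\log(2+W^2)\le C(J+1)$. Since $q^m\le e^{-\gamma m/W}$, the others contribute at most $C(1+W)e^{-W}\le C$.

It remains to prove (21) for $\tau=\gamma m\ge1$, in which case $m\ge8$. The difficulty is that $H$ need not commute with the projections $\Pi_j$.

*Step 1: A commutator bound.* Let $Q$ have level $i\le J$. For $j\ge i$, the projection $\Pi_j$ commutes with $1_Q$. For $j<i$, the Hilbert–Schmidt norms satisfy

$$\|\Pi_j1_Q\|_{HS}^2=\|1_Q\Pi_j\|_{HS}^2=2^{jp}\int_QK_j(u,u)\,du\le\kappa .$$

By (19), the commutator $[L,1_Q]=L1_Q-1_QL$ therefore has Hilbert–Schmidt norm at most $2\sqrt\kappa\,\mu_i^{-1}\le2\sqrt\kappa\,2^{ip}$.

Put $A=T^{-1}=H^{-1}L$, so that $[A,1_Q]=H^{-1}[L,1_Q]$. The spectrum of $A$ lies in $[8\gamma,\infty)$. Let $F$ be Lipschitz on this interval. In the basis $(z_i)$, every entry of $[F(A),1_Q]$ is bounded in modulus by $\operatorname{Lip}(F)$ times the modulus of the corresponding entry of $[A,1_Q]$. (This observation is classical; see [12].) The Hilbert–Schmidt norms for our two inner products differ by a factor of at most $(f_+/f_-)^{1/2}$.

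If $g\in V$ is supported in $Q$, then $(1-1_Q)F(A)g=[F(A),1_Q]g$. Thus

$$\|(1-1_Q)F(A)g\|_2\le C\operatorname{Lip}(F)\,2^{ip}\|g\|_2. \tag{22}$$

*Step 2: A decomposition of $v_0$.* Let $Q_i$ be the cube of level $i$ containing $x$. Let $l$ be the largest level not exceeding $J$ with $2^{lp}\le\tau$. Put

$$\eta=H^{-1}\big[2^{lp}K_l(\cdot,x)\big],\qquad \zeta=\sum_{l<j\le J}\big[K_j(\cdot,x)-2^{(l-j)p}K_l(\cdot,x)\big].$$

The projection $\Pi_j$ maps $2^{lp}K_l(\cdot,x)$ to $2^{jp}K_j(\cdot,x)$ if $j\le l$, and fixes it if $j>l$. Hence $v_0=T\eta+\zeta$. Both $\eta$ and $\zeta$ are supported in $Q_l$, and

$$\|\eta\|_2\le C2^{lp/2},\qquad \|\zeta\|_2\le C2^{lp/2}/\tau. \tag{23}$$

For the last bound, note that $\zeta=0$ if $l=J$. Otherwise $\|\zeta\|_2\le C2^{-lp/2}$ and $\tau<2^{(l+1)p}$.

*Step 3: Summation over shells.* We have $v_m=F_1(A)\eta+F_0(A)\zeta$, where $F_0(y)=(1-\gamma/y)^m$ and $F_1(y)=F_0(y)/y$. On $[8\gamma,\infty)$, both $(1-\gamma/y)^m$ and $(1-\gamma/y)^{m-1}$ are at most $e^{-\tau/(2y)}$. This gives

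$$|F_0|\le1,\qquad |F_1|+|F_0'|\le C/\tau,\qquad |F_1'|\le C/\tau^2 .$$

By (23), $\|v_m\|_2\le C2^{lp/2}/\tau$, so that $\int_{Q_l}|v_m|\le C/\tau$. For $1\le i\le l$, the Cauchy–Schwarz inequality, (22), and (23) give

$$\int_{Q_{i-1}\setminus Q_i}|v_m|\le2^{-(i-1)p/2}\,\|(1-1_{Q_i})v_m\|_2\le C2^{ip/2}2^{lp/2}\tau^{-2}.$$

The sum over $i$ is at most $C2^{lp}\tau^{-2}\le C/\tau$. This proves (21). ∎

*Proof of Theorem 1:* We compare $g_i$ with a function in which each level is averaged over its own window:

$$\psi_i=\sum_{j=0}^J\frac1{w_j}\sum_{l=0}^{w_j-1}D_j\phi_{\max(i-l,1)},\qquad 0\le i\le n .$$

In particular $\psi_0=\Pi_J\phi_1$. For $i\ge1$, put $\rho_i=\phi_i-\psi_{i-1}$ and $d_i=\psi_i-\psi_{i-1}$. Then

$$\rho_i=\phi_i-\Pi_J\phi_i+\sum_j\frac1{w_j}\sum_{l=1}^{w_j}D_j(\phi_i-\phi_{\max(i-l,1)}),$$

$$Ld_i=\sum_j\frac{D_j(\phi_i-\phi_{\max(i-w_j,1)})}{\mu_jw_j}.$$

Since $\mu_jw_j\ge1/\gamma$, (5) shows that $\rho_i$ and $h_i=f\rho_i-\gamma^{-1}Ld_i$ have supremum norm at most $C(J+1)\varepsilon$.

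Let $e_i=g_i-\psi_i$, $u_i=\sup_xEe_i(x)^2$, and $Z_i=Y_i-\phi_i(X_i)$. The prediction error in (7) is

$$U_i=[Z_i+\rho_i(X_i)-e_{i-1}(X_i)]\,1_I(X_i).$$

Let $\mathcal F_i$ be generated by the first $i$ observations. We have

$$E[U_iK(\cdot,X_i)\mid\mathcal F_{i-1}]=\mathcal K(f\rho_i)-Te_{i-1}.$$

Hence $e_i=Se_{i-1}+\gamma\mathcal Kh_i+\gamma M_i$, where $M_i$ is $U_iK(\cdot,X_i)$ minus its conditional mean. For $m\le n$, iteration yields

$$e_m(x)=-(S^m\psi_0)(x)+\gamma\sum_{i=1}^m\int_Iv_{m-i}h_i+\gamma\sum_{i=1}^m(S^{m-i}M_i)(x).$$

The first two terms are deterministic. By (5) and (6), the first is at most $C2^{Jp/2}q^m\|\phi_1\|$ in modulus. By Lemma 1, the second is at most $C(J+1)^2\varepsilon$.

The summands of the third term are centered and orthogonal. Since $(X_i,Y_i)$ is independent of $\mathcal F_{i-1}$ and $E[Z_i\mid X_i]=0$,

$$E\big[(S^{m-i}M_i)(x)^2\big]\le E[U_i^2v_{m-i}(X_i)^2]\le\|v_{m-i}\|_f^2\,(\sigma^2+2\|\rho_i\|^2+2u_{i-1}).$$

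Using Lemma 1 again, we obtain

$$u_m\le B_1+B_2q^m+2\gamma^2\sup_x\sum_{l=0}^{m-1}\|v_l\|_f^2\,u_{m-1-l},$$

where $B_1=C[\gamma(J+1)\sigma^2+(J+1)^4\varepsilon^2]$ and $B_2=C2^{Jp}\|\phi_1\|^2\ge u_0$.

Suppose that $u_i\le2(B_1+B_2q^i)$ for $i<m$. Then $u_{m-1-l}\le2q^{-l-1}(B_1+B_2q^m)$. By (20), the last term above is at most

$$4q^{-1}\gamma\kappa(J+1)(B_1+B_2q^m)\le\tfrac47(B_1+B_2q^m).$$

Induction gives $u_n\le2(B_1+B_2q^n)$. Finally, $\|\phi_n-\psi_n\|\le C(J+1)\varepsilon$, by the calculation used for $\rho_i$. ∎

*Proof of Theorem 2:* Let $\bar\Omega$ be the maximum on the right side of (11), and let $G$ be the whole bracket. For large $k$ we have $J+1\le k$, so Theorem 1 applies to each tree and its own subsequence of observations. Also $\gamma(J+1)\le1/N$.

A lag of $w_j$ steps of one tree equals $8\kappa k^2N2^{jp}$ steps of real time. Every time $i$ in the stage satisfies $i<2^{k+1}<2k^4N2^{(J+1)p}$. Taking $w=i$ and $j=J+1$ in (10) therefore gives $E_J(\phi_i)\le\bar\Omega$. Thus we may use $\varepsilon=\bar\Omega$.

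Fix $n\in[2^k,2^{k+1})$. For large $k$, each tree has made $m\ge2^{k-2}/k$ steps, and (9) gives

$$q^m\le\exp\big(-f_-k^2/(32\kappa)\big).$$

By polynomial growth, the last term in the bracket of (8) is at most $2^{-k}\le1/N$ for $k\ge k_0$, where $k_0$ does not depend on $N$.

A tree made its last step at a time $n'\in(n-k,n]$. We have $\|\phi_n-\phi_{n'}\|\le\bar\Omega$ and $\|\phi_n-\Pi_J\phi_n\|\le2\kappa\bar\Omega$. Its current state $g$ therefore satisfies

$$\sup_xE[g(x)-\Pi_J\phi_n(x)]^2\le CG^2 .$$

Fix a cube $Q$ of level $J$. By (6) and Markov's inequality, there is a constant $C'$ such that the event $\sup_Q|g-\Pi_J\phi_n|>C'G$ has probability at most $2^{-8}$.

The $k$ trees are independent. The probability that this event occurs for at least half of them is at most $2^k2^{-4k}=2^{-3k}$. Otherwise the median is within $C'G$ of $\Pi_J\phi_n$ throughout $Q$. A union bound over at most $2^k$ cubes and $2^k$ times completes the proof. ∎

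*Proof of Theorem 3:* For integer $M\ge1$,

$$\Omega_n(M)\le M\max_{n/M\le i\le n}\Omega_i. \tag{24}$$

To see this, take $j,w$ as in (10). Cut $(n-w,n]$, from the left, into blocks of length $2^{jp}$, the last possibly shorter. There are at most $M$ blocks, and each ends at a time $i\ge n-w+w/M\ge n/M$. The change over such a block has $E_{j-1}\le\Omega_i$, and $E_{j-1}$ is subadditive.

Under (12), $\|\phi_n\|\le\sum_{i\le n}\Omega_i=O(n)$, so Theorem 2 applies with $N=k$. By (24) with $M=8\kappa k^5$, the second term in (11) is $O(k^7)\cdot o(k^{-7})$. The first term also tends to zero. The Borel–Cantelli lemma gives the convergence.

For the last assertion, (3) gives

$$\Omega_n\le C\max_{w\le n}\frac1w\sum_{i=n-w+1}^n\|\phi_i-\phi_{i-1}\|_{C^p}.$$

For $w\le n/2$, every summand is $o(\log^{-7}n)$, uniformly. For $w>n/2$, use that the sum over all $i\le n$ is $o(n\log^{-7}n)$. ∎

*Tools for the lower bounds.* We use the standard two-point method. The two error probabilities of any test between two laws have sum at least $\frac12e^{-\mathrm{KL}}$, where KL is their Kullback–Leibler divergence [22, Lemma 2.6]. In the Gaussian model, the divergence for the first $n$ observations is $\frac12\sum_{i\le n}\|\phi_i-\phi_i'\|_2^2$.

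*Lemma 2:* Let the sequences $(\phi_n^\xi)$ depend measurably on $\xi=(\xi_1,\xi_2,\dots)$, $\xi_k\in\{0,1\}$, and let $n_k\to\infty$. Suppose that, whenever $\xi$ and $\xi'$ differ only in coordinate $k$,

$$|\phi_{n_k}^\xi(x)-\phi_{n_k}^{\xi'}(x)|\ge\delta_k>0,\qquad \sum_{n\le n_k}\|\phi_n^\xi-\phi_n^{\xi'}\|_2^2\le C. \tag{25}$$

Then, for every algorithm $\tilde\phi_n$ in the Gaussian model, some $\xi$ satisfies

$$\limsup_kP_\xi\big(|\tilde\phi_{n_k}(x)-\phi_{n_k}^\xi(x)|\ge\delta_k/2\big)>0 .$$

*Proof:* Let the $\xi_k$ be independent fair bits. Condition on all bits except $\xi_k$. The testing bound shows that the mean over $\xi$ of the $k$th probability is at least $\frac14e^{-C/2}$. By the reverse Fatou lemma, the mean of the upper limit is at least as large. ∎

In the applications, $n_k=R^k$ for a sufficiently large integer $R\ge4$. For $\theta\in[0,1]$, put

$$\Lambda_k(n)=\big(1-2|n-n_k|\,n_k^{-\theta}\big)_+ .$$

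These functions are supported in the disjoint intervals $(n_k/2,3n_k/2)$. The increments of $\Lambda_k$ are at most $2n_k^{-\theta}$, and $\Lambda_k$ is nonzero at no more than $n_k^\theta$ times $n\le n_k$. Let $\chi$ be a smooth function on $R^p$ equal to one for $|y|\le1/2$ and to zero for $|y|\ge1$.

*Proof of Theorem 4:* Divide time into consecutive blocks of lengths $2m_k$, where $m_k=\lceil\ln(k+1)\rceil$. On block $k$, let $\phi_n$ be a constant function whose value moves linearly from $0$ to $\xi_k$ in $m_k$ steps and back in $m_k$ steps. Constants belong to $V_0$, so $\Omega_n\le1/m_k=O(1/\log n)$.

Let the $\xi_k$ be independent fair bits. Given the bits and observations of the earlier blocks, the error at the middle of block $k$ is at least $1/2$ with probability at least $\frac14e^{-m_k/2}$. These numbers have an infinite sum.

By Lévy's extension of the Borel–Cantelli lemma [25, Section 12.15], adapted events whose conditional probabilities have an infinite sum occur infinitely often with probability one. Fubini's theorem now gives a fixed $\xi$ with the required property. ∎

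*Proof of Theorems 5 and 6:* *Upper bounds.* Let $n\ge2$ and $w=n^\theta\le n$. By (13), the norm $\|\phi_n-\phi_{n-w}\|_{C^s}$ is at most $Cn^a$ for $(s,a)\in\mathcal A$, and at most $Cwn^{b-1}\log(2n)$ for $(s,b)\in\mathcal B$.

If $w\le Mn^\nu2^{jp}$ with $M\ge1$, then $2^{-jp}\le Mn^{-(\theta-\nu)_+}$. Hence (3) gives

$$\Omega_n(Mn^\nu)\le CM^{r/p}n^{\Theta(\nu)}\log(2n). \tag{26}$$

With $M=1$ and $\nu=0$, this proves (12) when $\Theta(0)<0$.

For (16), put $c_1=3+4r/p$. Let $N^*$ be the largest power of two not exceeding $2^{k\nu^*}k^{-2c_1}$. It belongs to the grid for large $k$. By (26) with $\nu=\nu^*$ and $M=Ck^4$, for $N\le N^*$ the right side of (11) is at most

$$C\big[N^{-1/2}+k^{c_1}2^{-k\nu^*/2}\big]\le2CN^{-1/2}.$$

The grid has at most $k+1$ elements. By the Borel–Cantelli lemma, with probability one, in all late stages every network with $N\le N^*$ has error at most $k/\sqrt N$. Then $N^*$ passes test (15), so the selected value is at least $N^*$. By (15), the selected network has error at most $3k/\sqrt{N^*}$. This is (16).

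*Lower bounds.* Put $\nu=0$ if $\Theta(0)\ge0$, and $\nu=\nu^*$ otherwise. In both cases $\Theta(\nu)\ge-\nu/2$. The function maximized in (14) is nondecreasing on $[0,\nu]$, so it has a maximizer $\theta\ge\nu$. With this $\theta$ and $h_k=n_k^{-(\theta-\nu)/p}$, define

$$\phi_n^\xi(u)=\sum_k\xi_k\,n_k^{-\nu/2}\Lambda_k(n)\,\chi\Big(\frac{u-x}{h_k}\Big).$$

The $k$th term has $C^s$ norm at most $Cn_k^{-\nu/2+s(\theta-\nu)/p}$. Its increments obey the same bound multiplied by $n_k^{-\theta}$. Since $-\nu/2\le\Theta(\nu)$, all constraints (13) hold.

Condition (25) holds with $\delta_k=n_k^{-\nu/2}$, because $n_k^\theta n_k^{-\nu}h_k^p=1$. Lemma 2 gives both negative assertions. ∎

*Proof of Theorem 7:* The class is contained in the Hölder class with $\mathcal A=\emptyset$ and $\mathcal B=\{(s',t)\}$. Since $s'\le p$, the maximum in (14) is attained at $\theta=1$, and

$$\Theta(\nu)=t-s'(1-\nu)/p .$$

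Theorems 5 and 6 give the positive assertions.

For the negative assertions we need families inside the multiplicative class. The class grows with $t$, so we may assume $t\le s'/p$. Let $\nu\in[0,1)$ solve $\Theta(\nu)=-\nu/2$. Thus $\nu=0$ when $t=s'/p$. It suffices to verify (25) with $\delta_k=n_k^{-\nu/2}$.

If $s\ge p$, take $\phi\equiv1$, $\theta=\nu$, and $\alpha_n=\sum_k\xi_kn_k^{-\nu/2}\Lambda_k(n)$. This sequence has exponent $t$, because $t-1=-3\nu/2$. Condition (25) holds because $n_k^\theta n_k^{-\nu}=1$.

If $s<p$, take $\alpha_n=n^t$, $h_k=n_k^{-(1-\nu)/p}$, and

$$\phi^\xi(u)=\sum_k\xi_kh_k^s\,\chi\Big(\frac{u-x}{h_k}\Big),$$

with $R$ so large that $h_{k+1}\le h_k/4$.

To check smoothness, write $s=m+\beta$ with $0<\beta\le1$. The series and its derivatives up to order $m$ converge uniformly. Between $u$ and $u'$, a derivative of order $m$ changes by at most

$$C\sum_kh_k^\beta\min(1,|u-u'|/h_k).$$

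For $\beta<1$ this is at most $C|u-u'|^\beta$. For $\beta=1$, the derivatives of order $m+1$ of the terms are uniformly bounded and have disjoint supports, which gives the Lipschitz bound. Hence $\phi^\xi\in C^s$.

Finally, $n_k^th_k^s=n_k^{-\nu/2}$, and the sum in (25) is at most $Cn_k^{1-\nu}h_k^p=C$. ∎

*Proof of Theorem 8:* Put $e=\max(b,c)$.

*Sufficiency for $s\ge p+1$.* A derivative of order $m\le p$ of the first term in (17) has the form $\alpha_n\omega_n^m(\partial\phi)(\omega_nx-\lambda_n)$, where $\partial\phi$ is bounded and Lipschitz. The factor $\alpha_n\omega_n^m$ has exponent $a+mb$. The argument changes by $O(n^{e-1})$ per step, uniformly on $I$. Hence

$$\|\phi_n-\phi_{n-1}\|_{C^p}=O\big(n^{a+pb+e-1}+n^{d-1}\big),$$

and Theorem 3 applies.

*Sufficiency for $\alpha_n\equiv1$.* We may assume $s\le1$. The sequence $\beta_n$ adds at most $O(n^{d-1})$ to $\Omega_n$, so we omit it. Choose $\theta\in(pb,1-e)$. For $w\le n^\theta$ and large $n$,

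$$\|\phi_n-\phi_{n-w}\|\le Cn^{s(\theta+e-1)} .$$

For $n^\theta<w\le\min(n,2^{jp})$, inequality (3) and the bound $\|\phi_i\|_{C^s}\le Cn^{bs}$ for $i\le n$ give

$$E_{j-1}(\phi_n-\phi_{n-w})\le Cn^{s(b-\theta/p)} .$$

Both exponents are negative, so (12) holds.

*Necessity.* If $d\ge1$, apply Lemma 2 with $\phi=0$, $\theta=0$, and $\beta_n=\sum_k\xi_k\Lambda_k(n)$.

Now let $a+pb+e\ge1$. Reducing $a,b,c$ by a common factor shrinks the class, so we may assume equality. Since $x\ne0$, we may assume that its first coordinate $x^{(1)}$ is nonzero. Let $\chi_1$ be smooth and compactly supported, with $\chi_1(y)=y^{(1)}$ for $|y|\le\sqrt p$. Take

$$\alpha_n=n^a,\qquad \beta_n=0,\qquad \theta=pb,\qquad \eta_n=\sum_k\xi_kn_k^{-a}\Lambda_k(n).$$

Then $0\le\eta_n\le1$, and $\eta_n$ has exponent $e$ because $-a-pb=e-1$.

If $c\ge b$, put $\phi=\chi_1$, $\omega_n=n^b$, and $\lambda_n=(n^b-\eta_n)x$. Then $\phi_{n_k}^\xi(x)=\xi_kx^{(1)}$. Changing $\xi_k$ affects at most $n_k^{pb}$ times $n\le n_k$. At each of them it changes $\phi_n$ by at most $C$, on a set of volume at most $Cn_k^{-pb}$. Thus (25) holds with $\delta_k=|x^{(1)}|$.

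If $b>c$, put

$$\lambda_n=0,\qquad \omega_n=n^b+\eta_n,\qquad \phi(y)=\sum_l\chi_1(y-n_l^bx).$$

For large $R$ the terms have disjoint supports, so all derivatives of $\phi$ are bounded. Moreover, the terms with $l>k$ vanish at $\omega_nu$ for $u\in I$ and $n\le n_k$. Again $\phi_{n_k}^\xi(x)=\xi_kx^{(1)}$.

At an affected time $n\le n_k$, changing $\xi_k$ alters $\phi_n(u)$ by at most $C|u|$. It does so only where $|n^bu-n_l^bx|\le C$ for some $l\le k$. The $l$th such set has volume at most $Cn_k^{-pb}$, and $|u|\le C(n_l/n_k)^b$ on it. The sum in (25) is therefore at most

$$C\sum_{l\le k}R^{2b(l-k)}\le C .$$

In both cases Lemma 2 shows that the class is untrackable at $x$.

The first of these three constructions is purely additive. The second is a pure shift when $a=b=0$, and the third is a pure scale change when $a=c=0$. This proves the last assertion of the theorem. ∎
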